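# When Is Direct Loss Minimization Tractable? A Dichotomy for Convex Losses in Sparse Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization (DLM) chooses a pseudo-posterior by minimizing the training loss of the decisions it induces. We ask for which losses this can be done efficiently. We answer the question for sparse Gaussian process regression and every convex residual loss $\rho$ with a unique zero and at most exponential growth. If $e^{-\gamma r}\rho'(r)$ is odd for some $\gamma$, DLM is a convex program. Otherwise it is NP-hard to approximate within any constant factor, even when some pseudo-posterior fits every example almost exactly. For losses of subexponential growth, DLM is therefore hard whenever the posterior covariance affects the predictions. In that case, under a sparse parity assumption, no efficient learner of any form competes with the best pseudo-posterior.

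## 1. Introduction

When a Bayesian model is misspecified, or inference is approximate, the posterior need not lead to good decisions. Sheth and Khardon (2019) therefore proposed direct loss minimization (DLM), which treats the approximate posterior as a hypothesis, called a *pseudo-posterior*, and minimizes the training loss of its Bayesian predictor. They proved agnostic guarantees for sparse Gaussian processes (sGP) under a smoothed log loss. They also defined DLM for losses that require a point prediction, and noted that for square loss the covariance drops out and least squares remains. Other losses were left open.

To see what changes, suppose that predicting $\hat y$ costs $\rho(y-\hat y)$, with $\rho$ convex. Under a pseudo-posterior $\mathcal N(m,V)$, the sGP predictive distribution is Gaussian, with mean $\mu$ linear in $m$ and variance $v$ affine in $V$. The Bayesian predictor outputs $\mu+b(v)$, where the *offset* $b$ depends only on $\rho$. Thus DLM minimizes

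$$L_{\rm B}(m,V)=\sum_{i=1}^n\rho\big(y_i-\mu_i(m)-b(v_i(V))\big).$$

For square loss, $b=0$. For the pinball loss at level $\tau$, $b(v)=\Phi^{-1}(\tau)\sqrt v$, so the covariance sets an input-dependent safety margin. The loss enters twice, as the cost and through $b$, and its convexity no longer implies that of the objective.

This suggests several questions. Is DLM for a quantile as easy as DLM for the median? Is there a loss for which the covariance matters and DLM remains easy? Can the answer be read off from $\rho$?

We show that one symmetry decides the matter. Call $\rho$ *balanced* if $e^{-\gamma r}\rho'(r)$ is odd for some $\gamma$. For balanced losses DLM is convex, and the covariance matters exactly when $\gamma\ne0$. For all other losses, however slightly unbalanced, DLM is NP-hard to approximate. Hardness holds for standard kernels and for diagonal covariances. For the linear kernel it also survives KL regularization.

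Three lines of earlier work are related. First, Wei et al. (2021) give DLM algorithms for log loss and square loss. Predictive objectives are also studied by Jankowiak et al. (2020), McLatchie et al. (2025) and Lau et al. (2026). Loss-calibrated inference (Lacoste-Julien et al., 2011; Kuśmierczyk et al., 2019) accommodates pinball and LINEX losses through local optimization of a different objective. To our knowledge, the complexity of DLM has not been determined for any asymmetric convex loss.

Second, the form $\mu+b(v)$ is classical (Granger, 1969; Christoffersen and Diebold, 1997), as is the linearity of $b$ for LINEX (Zellner, 1986). Our description of all losses with affine $b$ uses the method of images for a straight boundary (see Lerche, 1986). The main contribution is that every other loss is hard.

Third, there are hardness results for related training problems. Decision-focused learning for linear programs is NP-hard because its discontinuous loss includes the 0-1 loss (Elmachtoub and Grigas, 2022; Bucarey López et al., 2023). Here the loss is convex and the decision is analytic in the parameters. Training one or two neurons is NP-hard for specific activations (Šíma, 2002; Goel et al., 2021). Here the activation $b$ is defined implicitly by an arbitrary loss, and the reduction assumes neither a formula for it nor monotonicity.

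## 2. Technical Results

This section states the results and sketches the arguments. Appendix A analyzes the offset, and Appendices B and C treat balanced and unbalanced losses. Appendix D transfers hardness to radial kernels, and Appendix E proves the result of Section 3.

### 2.1. The Dichotomy

Fix a noise variance $\sigma^2>0$. For a kernel $K$ and $M$ inducing inputs $U$, let

$$a(x)\triangleq K_{UU}^{-1}K_{Ux},\qquad c(x)\triangleq K(x,x)-K_{xU}K_{UU}^{-1}K_{Ux}.$$

A pseudo-posterior on the inducing values has parameters $\theta=(m,V)$ with $V=C^\top C\succeq0$. Its Bayesian prediction is

$$\hat y_\theta(x)=a(x)^\top m+b\big(\sigma^2+c(x)+a(x)^\top Va(x)\big),\qquad b(v)\triangleq\arg\min_t\ \mathrm E\,\rho(\sqrt vZ-t),\tag{1}$$

where $Z\sim\mathcal N(0,1)$. Let $|\theta|\triangleq\|m\|_2^2+\operatorname{tr}V$, the squared Euclidean norm of $(m,\operatorname{vec}C)$. Our basic hypothesis space is the convex set $\Theta_R\triangleq\{\theta:|\theta|\le R\}$, with $R\ge1$. We write $D\ge1$ for a common bound on $\|a(x)\|_2$, $c(x)$ and $|y|$ over the data.

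Throughout, $\rho$ is convex, $\rho(0)=0$, $\rho(r)>0$ for $r\ne0$, and $\rho(r)\le e^{O(|r|)}$ as $|r|\to\infty$. Its right derivative is $\psi$. The loss is **$\gamma$-balanced** if

$$\psi(r)=-e^{2\gamma r}\psi(-r)\quad\text{for almost every }r.\tag{2}$$

It is *unbalanced* if (2) holds for no real $\gamma$.

The *linear kernel* is $x^\top x'$ with $U$ the standard basis, so that $a(x)=x$ and $c(x)=0$. A *smooth radial kernel* has the form $k(\|x-x'\|_2^2)$, is positive definite in every dimension, and satisfies $k(t)=k_0-k_1t+O(t^{3/2})$ as $t\downarrow0$, with $k_0,k_1>0$. Examples are the squared exponential, the rational quadratic, and Matérn kernels of smoothness at least $3/2$.

**Theorem 1** *(a) If $\rho$ is $\gamma$-balanced, then $b(v)=\gamma v$ and $L_{\rm B}$ is convex in $(m,V)$ for every kernel. It can be minimized over $\Theta_R$ to accuracy $\epsilon$ with $\mathrm{poly}(n,M,R,D,\log\frac1\epsilon)$ arithmetic operations and evaluations of $\rho$ and $\psi$.*

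*(b) Let $\rho$ be unbalanced, and fix the linear kernel or any smooth radial kernel. There is $\epsilon_0>0$ such that, for every sufficiently small $\epsilon>0$, it is NP-hard to distinguish the following cases, given $U$, $R$ and a rational sample:*

- *some $\theta\in\Theta_R$ with diagonal $V$ has $|y_i-\hat y_\theta(x_i)|\le\epsilon$ for all $i$;*
- *every $\theta\in\Theta_R$ has $L_{\rm B}(\theta)\ge\epsilon_0n$.*

*This holds with $R\le M$ and $D=O(1)$. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time agnostic learner with outputs in $\Theta_R$ achieves excess risk $\epsilon_0/2$ with probability $1/2$.*

The proof of (b) builds a Boolean switch from the choice between explaining the data by the mean and explaining it by the covariance. Let $g(t)=b(\sigma^2+t)-b(\sigma^2)$. Under the linear kernel, consider inputs $(s,g(s^2))$ with labels $b(\sigma^2+s^2)$. They are fitted exactly by a unit mean on the second coordinate, and also by a unit variance on the first.

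We show that no compromise between these solutions fits. For pinball loss with $z=\Phi^{-1}(\tau)\ne0$, the exact fits are

$$m=(0,1-\kappa),\qquad V=\operatorname{diag}\big(\kappa,\ (\kappa^2-\kappa)/z^2\big),$$

so $0<\kappa<1$ would require a negative variance. For a general loss, a compromise would make $g$ satisfy a functional equation, which analyticity and the growth of $b$ rule out. Linear equations between switches then encode satisfiability.

Hardness does not depend on the choice of $\Theta_R$. Let $d_{\rm KL}(\theta)$ be the KL divergence of $\mathcal N(m,V)$ from the prior.

**Theorem 2** *Let $\rho$ be unbalanced and the kernel linear. Each of the following minima is NP-hard to approximate within any constant factor:*

*(i) the minimum of $L_{\rm B}+\beta\,d_{\rm KL}$, for any fixed $\beta>0$;*

*(ii) the minimum of $L_{\rm B}$ subject to $d_{\rm KL}\le A$, with $A$ part of the input;*

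*(iii) provided $|b(v)|\to\infty$ as $v\to\infty$, the minimum of $L_{\rm B}$ with no constraint, or over the box $\|(m,\operatorname{vec}C)\|_\infty\le B$ for any $B\ge2$.*

The box is the hypothesis space of Sheth and Khardon (2019). For balanced losses, (i), (ii) and the unconstrained problem are convex, because $d_{\rm KL}$ is convex in $(m,V)$.

### 2.2. Applications to Specific Losses

The $0$-balanced losses are the symmetric ones, such as square, absolute and Huber loss. By Lemma 1 in Appendix A, these are exactly the losses whose predictions ignore $V$.

The LINEX loss $e^{2\gamma r}-2\gamma r-1$ is $\gamma$-balanced, and it belongs to an infinite-dimensional family. For $\gamma>0$, any of our losses can be kept on $r\le0$ and continued to $r>0$ by (2), and the result is convex. Absolute loss, for instance, continues as $(e^{2\gamma r}-1)/(2\gamma)$. However, (2) with $\gamma\ne0$ forces exponential growth on one side, which gives the following.

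**Corollary 3** *Suppose that $\log\rho(r)=o(|r|)$ as $|r|\to\infty$. Either $\rho$ is symmetric and the covariance has no effect on predictions, or DLM is NP-hard in the sense of Theorem 1(b).*

In particular, DLM is hard for every quantile except the median and every expectile except the mean. These losses are homogeneous, so $b(v)=b(1)\sqrt v$ with $b(1)\ne0$, and all parts of Theorem 2 apply.

On the tractable side, standard stochastic convex optimization gives a guarantee with no smoothing. Write $\mathcal R(\theta)=\mathrm E_{(x,y)\sim\mathcal D}\,\rho(y-\hat y_\theta(x))$.

**Corollary 4** *Let $\rho$ be $\gamma$-balanced, and let $G$ bound $|\psi|$ on the residuals attainable in $\Theta_R$. One pass of projected stochastic gradient descent over $n$ i.i.d. examples returns $\hat\theta$ with*

$$\mathrm E\,\mathcal R(\hat\theta)\le\min_{\theta\in\Theta_R}\mathcal R(\theta)+GD\sqrt{\frac{R(1+\gamma^2D^2R)}{n}}.$$

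The constant $G$ is polynomial in $D$ and $R$ for losses of polynomial growth. It can be exponential when $\gamma\ne0$.

## 3. Learning with Other Predictors

Theorems 1 and 2 concern algorithms that return a Gaussian pseudo-posterior. One might hope to avoid them by returning a mixture, or a predictor that is not Bayesian at all. For the losses of Corollary 3, a standard assumption rules this out.

In the *$k$-sparse noisy parity* problem one receives i.i.d. pairs $(x,z)$ with $x$ uniform on $\{0,1\}^N$. Either $z$ is an independent uniform sign, or $z=(-1)^{\sum_{j\in I}x_j}$, flipped with probability $1/4$, for an unknown set $I$ of size $k$. The task is to decide which case holds, with success probability $2/3$. The best known algorithms take time $N^{\Omega(k)}$ (see Valiant, 2015).

**Theorem 5** *Assume that for every $d$ there is a $k$ for which $k$-sparse noisy parity has no $O(N^d)$-time algorithm. Let $\rho$ be asymmetric with $\log\rho(r)=o(|r|)$, and let the kernel be linear. Then no algorithm running in time $\mathrm{poly}(M,D,1/\epsilon)$ can, for every $\mathcal D$ and with probability $3/4$, return a polynomial-time evaluable predictor with risk at most $\min_{\theta\in\Theta_1}\mathcal R(\theta)+\epsilon$.*

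The proof follows the strategy of Klivans and Kothari (2014) and Goel et al. (2017), which finds a hypothesis correlated with a sparse parity. The additional ingredients are that a non-affine offset is never a polynomial, and that a subexponential loss is nearly linear around suitable distant labels.

## 4. Conclusion

Condition (2) separates the convex losses for which sGP DLM is a convex program from those for which it is NP-hard to approximate. Among these losses, efficient DLM that makes use of the covariance requires an exponential tail. The lower bounds are worst case, and the input dimension grows with $M$. Open questions include fixed input dimension, non-Gaussian likelihoods, Theorem 2 for radial kernels, and Theorem 5 for unbalanced losses with exponential tails.

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.

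V. Bucarey López, S. Calderón, G. Muñoz, and F. Semet. Decision-focused predictions via pessimistic bilevel optimization: complexity and algorithms. arXiv:2312.17640, 2023.

P. Christoffersen and F. Diebold. Optimal prediction under asymmetric loss. *Econometric Theory*, 13(6), 1997.

A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68(1), 2022.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 45(4), 1998.

S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. In *COLT*, 2017.

S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. In *ITCS*, 2021.

C. Granger. Prediction with a generalized cost of error function. *Operational Research Quarterly*, 20(2), 1969.

M. Jankowiak, G. Pleiss, and J. Gardner. Parametric Gaussian process regressors. In *ICML*, 2020.

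A. Klivans and P. Kothari. Embedding hard learning problems into Gaussian space. In *APPROX/RANDOM*, 2014.

T. Kuśmierczyk, J. Sakaya, and A. Klami. Variational Bayesian decision-making for continuous utilities. In *NeurIPS*, 2019.

S. Lacoste-Julien, F. Huszár, and Z. Ghahramani. Approximate inference for the loss-calibrated Bayesian. In *AISTATS*, 2011.

C. Lau, J. Knoblauch, and L. Sharrock. Predictively oriented Gaussian process posteriors. arXiv:2610.03201, 2026.

H. R. Lerche. *Boundary Crossing of Brownian Motion*. Springer, 1986.

Y. McLatchie, B.-E. Chérief-Abdellatif, D. Frazier, and J. Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

R. Sheth and R. Khardon. Pseudo-Bayesian learning via direct loss minimization with applications to sparse Gaussian process models. In *AABI*, 2019.

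J. Šíma. Training a single sigmoidal neuron is hard. *Neural Computation*, 14(11), 2002.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 62(2), 2015.

Y. Wei, R. Sheth, and R. Khardon. Direct loss minimization for sparse Gaussian processes. In *AISTATS*, 2021.

A. Zellner. Bayesian estimation and prediction using asymmetric loss functions. *JASA*, 81(394), 1986.

## Appendix A. The Bayes offset

The function $\psi$ is nondecreasing and has the sign of $r$ for $r\ne0$. Convexity gives $|\psi(r)|\le\rho(r-1)+\rho(r+1)$, so $|\psi(r)|\le C_0e^{C_0|r|}$ for some $C_0$.

**Lemma 1.** The offset $b$ is well defined and real analytic on $(0,\infty)$, and $b(v)=O(v)$ as $v\to\infty$. If $\rho$ is $\gamma$-balanced, then $b(v)=\gamma v$. Conversely, if $b$ is affine with slope $\gamma$ on some interval, then $\rho$ is $\gamma$-balanced.

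**Proof** Let $\varphi_v$ be the $\mathcal N(0,v)$ density. The derivative of $\mathrm E\rho(\sqrt vZ-t)$ in $t$ is $-F(t,v)$, where

$$F(t,v)=\int\psi(r)\varphi_v(r+t)\,\mathrm dr.$$

By the growth bound, $F$ extends holomorphically to $t\in\mathbb C$, $\operatorname{Re}v>0$. For real arguments, integration by parts gives $\partial_tF=-\int\varphi_v(r+t)\,\mathrm d\psi(r)<0$. Expanding the square in $\varphi_v$ gives

$$F(t_0+\gamma v,v)=\varphi_v(\gamma v)\int\psi(r-t_0)\,e^{-\gamma r}e^{-r^2/(2v)}\,\mathrm dr.\tag{3}$$

Take $t_0=0$, $v\ge v_0>0$ and $\gamma>C_0$. The half-line $r>0$ contributes at most $C_0/(\gamma-C_0)$ to the integral. The half-line $r<0$ contributes at most $-|\psi(-1)|e^{\gamma-2/v_0}$, as one sees by keeping only $[-2,-1]$. Hence $F(\gamma v,v)<0$ for large $\gamma$, uniformly in $v\ge v_0$. Likewise $F(-\gamma v,v)>0$. So $F(\cdot,v)$ has a unique zero $b(v)$, and $|b(v)|/v$ is bounded on $v\ge v_0$. The analytic implicit function theorem shows that $b$ is analytic.

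If $\rho$ is $\gamma$-balanced, the integrand in (3) with $t_0=0$ is odd, so $b(v)=\gamma v$.

Conversely, suppose $b(v)=t_0+\gamma v$ on an interval, and hence for all $v>0$. Put $f(r)=\psi(r-t_0)e^{-\gamma r}$. By (3),

$$\int_0^\infty\big(f(r)+f(-r)\big)e^{-r^2/(2v)}\,\mathrm dr=0\quad\text{for all }v>0.$$

Uniqueness of the Laplace transform, in the variable $r^2$, shows that $f$ is odd almost everywhere. Since $f$ has the sign of $r-t_0$, we get $t_0=0$, and (2) follows. ■

## Appendix B. Balanced losses

By Lemma 1, the prediction (1) equals $a^\top m+\gamma(\sigma^2+c+a^\top Va)$. It is affine in $\theta$, so $L_{\rm B}$ is convex.

Consider a convex function bounded by $F$ in absolute value on a convex body in $\mathbb R^d$ that lies between balls of radii $r_1<r_2$. The ellipsoid method minimizes it to accuracy $\epsilon$ with $O(d^2\log(Fr_2/(r_1\epsilon)))$ separation and first-order queries (Bubeck, 2015, Theorem 2.4).

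The set $\Theta_R$ lies in a ball of radius $2R$ and contains the ball of radius $1/(4M)$ about $(0,I/(2M))$. Separation requires one quadratic inequality and a test of positive semidefiniteness. All residuals are at most $D+D\sqrt R+|\gamma|(\sigma^2+D+D^2R)$ in absolute value, so $\log F$ is polynomial. This proves Theorem 1(a).

For Corollary 4, use the coordinates $(m,V/\sqrt R)$. In these coordinates $\Theta_R$ lies in the ball of radius $\sqrt R$ about zero, since $\|V\|_F^2/R\le\operatorname{tr}V$. The stochastic subgradients are $-\psi(y-\hat y_\theta(x))\,(a,\gamma\sqrt R\,aa^\top)$, and have norm at most $GD\sqrt{1+\gamma^2D^2R}$. The expected suboptimality of averaged projected stochastic gradient descent is at most the product of these two bounds divided by $\sqrt n$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1).

## Appendix C. Unbalanced losses

Let $\rho$ be unbalanced and $g(t)\triangleq b(\sigma^2+t)-b(\sigma^2)$. By Lemma 1,

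$$g\text{ is analytic on }(-\sigma^2,\infty),\quad g(0)=0,\quad g(t)=O(t)\text{ as }t\to\infty,\quad g\text{ is not affine}.\tag{4}$$

We use the linear kernel, and measure labels and predictions relative to $b(\sigma^2)$. The prediction at input $a$ is then

$$h_\theta(a)=a^\top m+g(a^\top Va).$$

**The switch.** In the next two lemmas $M=2$ and $\kappa(\theta)\triangleq1-m_2$.

**Lemma 2.** If $V\succeq0$ and $h_\theta(s,g(s^2))=g(s^2)$ for all $s$ near $0$, then $\kappa(\theta)=0$ or $\kappa(\theta)\ge1$.

**Proof** The hypothesis reads

$$m_1s+g\big(V_{11}s^2+2V_{12}\,s\,g(s^2)+V_{22}\,g(s^2)^2\big)=\kappa\,g(s^2).$$

The terms of order $s$ give $m_1=0$. Being analytic and nonconstant, $g$ is injective on some interval $[0,t_0]$. Comparing $s$ with $-s$ therefore gives $V_{12}=0$. With $\alpha=V_{11}\ge0$ and $\omega=V_{22}\ge0$, we obtain

$$g\big(\alpha t+\omega g(t)^2\big)=\kappa\,g(t)\quad\text{for small }t\ge0.\tag{5}$$

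Both (4) and (5) are unchanged if $g$ is replaced by $-g$. We may thus assume $g(t)=g_pt^p+O(t^{p+1})$ with $p\ge1$ and $g_p>0$. The terms of order $t^p$ in (5) give $\kappa=\alpha^p$. It remains to exclude $0<\alpha<1$, so suppose this holds.

Near $0$, write $g=\zeta^p$ with $\zeta$ analytic, $\zeta(0)=0$ and $\zeta'(0)>0$. Let $T(u)=\sum_{j\ge1}T_ju^j$ be the local inverse of $\zeta$. Then $T_1>0$ and

$$g(T(u))=u^p.\tag{6}$$

Take $p$-th roots in (5), set $t=T(u)$, and apply $T$ to both sides. This gives

$$\alpha T(u)+\omega u^{2p}=T(\alpha u).$$

Since $\alpha^j<\alpha$ for $j\ge2$, we get $T_j=0$ for $j\notin\{1,2p\}$, and $T_{2p}=\omega/(\alpha^{2p}-\alpha)\le0$.

If $T_{2p}=0$, then $g(t)=(t/T_1)^p$ everywhere by analyticity. This is affine when $p=1$ and superlinear when $p>1$, contradicting (4).

If $T_{2p}<0$, the polynomial $T$ increases on an interval $[0,u_*]$ with $u_*>0$ and $T'(u_*)=0$. It maps this interval into $[0,\infty)$, where $g$ is analytic, so (6) extends to a neighborhood of the interval. Differentiating (6) at $u_*$ gives $0=pu_*^{p-1}$, again a contradiction. ■

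The reduction needs a finite and robust version of this switch. To keep $d_{\rm KL}$ finite, its two states must also have nonsingular covariances. For $\eta>0$ define

$$\theta^0=(e_2,\ \eta I),\qquad\theta^1=(0,\ e_1e_1^\top+\eta I),$$

so that $\kappa(\theta^0)=0$ and $\kappa(\theta^1)=1$.

**Lemma 3.** There is an integer $J$ with the following property. For every sufficiently small $\eta>0$, with $H\triangleq\eta^{-1/J}$, there are a finite set $S$ of examples and $\delta\in(0,0.1]$ such that:

(a) both $\theta^0$ and $\theta^1$ fit $S$ exactly;

(b) if $\theta\in\Theta_H$ has absolute residual at most $\delta$ on every example of $S$, then $\kappa(\theta)\in(-0.1,0.1)\cup(0.9,\infty)$.

**Proof** The two states agree at the input $(s,u)$ exactly when

$$u+g\big(\eta(s^2+u^2)\big)=g\big(s^2+\eta(s^2+u^2)\big).$$

By the implicit function theorem, this equation has an analytic solution $u(s,\eta)$ for $|s|,|\eta|\le s_0$, for some $s_0>0$. It satisfies $u(0,\eta)=0$ and $u(s,0)=g(s^2)$. Label the input $\xi_s=(s,u(s,\eta))$ with the common prediction $y_s$. Any set of these examples satisfies (a).

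Let $P_j^\eta(\theta)$ be the coefficient of $s^j$ in $h_\theta(\xi_s)-y_s$. Since $\xi_0=0$, it is a polynomial of degree at most $j$ in the entries of $\theta$, with coefficients analytic in $\eta$.

Call $\theta$ *bad* if $V\succeq0$ and $\kappa(\theta)$ lies outside the set in (b). By Lemma 2, the polynomials $P_j^0$ have no bad common zero. By Hilbert's basis theorem, this is already true of $P_1^0,\dots,P_d^0$ for some $d$. The set $\mathcal B_H$ of bad points in $\Theta_H$ is compact, so for $H\ge1$,

$$\mu(H)\triangleq\min_{\theta\in\mathcal B_H}\max_{j\le d}|P_j^0(\theta)|>0.$$

By the Tarski–Seidenberg theorem, $1/\mu$ is a semialgebraic function of $H$. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, Section 2.6). Hence $\mu(H)\ge H^{-d'}$ for some positive integer $d'$ and all large $H$.

On $\Theta_H$ we have $|P_j^\eta-P_j^0|\le C_1\eta H^d$ for $j\le d$, with $C_1$ independent of $\eta$ and $H$. Set $J=d+d'+1$ and $H=\eta^{-1/J}$. This error is then $C_1H^{-d'-1}$, which is less than $\mu(H)$ for small $\eta$.

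Consequently every $\theta\in\mathcal B_H$ has a nonzero residual at some $\xi_s$. The open sets $\{\theta:h_\theta(\xi_s)\ne y_s\}$ cover $\mathcal B_H$, and we let $S$ correspond to a finite subcover. The largest absolute residual on $S$ has a positive minimum over $\mathcal B_H$. Any smaller positive $\delta\le0.1$ gives (b). ■

**The source problem.** For some constant $\nu_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\nu_0$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in five clauses (Feige, 1998, Section 2.1).

We apply a standard conversion to equations over $\{0,1\}$. Introduce a variable $z_l$ for each literal $l$, with the equations $z_l+z_{\bar l}=1$. For each clause $l_1\vee l_2\vee l_3$, introduce four fresh variables and the equations

$$z_{\bar l_1}+z_1+z_2=1,\qquad z_{l_2}+z_2+z_3=1,\qquad z_{\bar l_3}+z_3+z_4=1.$$

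For consistent literal values, these are solvable exactly when the clause is true. Each violated equation accounts for at most five false clauses.

We obtain a system of equations $\sum_{j\in E}z_j=1$, with $|E|\in\{2,3\}$, in $N$ variables that each occur between one and six times. For an absolute constant $\nu>0$, it is NP-hard to distinguish solvable systems (*yes* instances) from those in which every assignment violates at least $12\nu N$ equations (*no* instances).

**The reduction.** Take $M=2N$ and give each variable $j$ two coordinates. Let $\theta_j$ consist of the corresponding two entries of $m$ and principal block of $V$. Call $j$ *heavy* if $|\theta_j|>H$. The *rounding* of $\theta$ is the assignment $z_j=\mathbf 1[\kappa(\theta_j)>1/2]$.

**Lemma 4.** For every sufficiently small $\eta$ there is $\epsilon_0>0$ such that, for every $\epsilon>0$, a system can be mapped in polynomial time to a rational sample with the following properties. The sample size is $n=\Theta(N)$, with constants independent of $\epsilon$.

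(a) For a yes instance, some $\theta^*$ with diagonal covariance and all $\theta_j^*\in\{\theta^0,\theta^1\}$ has all absolute residuals at most $\epsilon$.

(b) If $\theta$ has at most $\nu N$ heavy variables and its rounding violates at least $12\nu N$ equations, then $L_{\rm B}(\theta)\ge\epsilon_0n$.

**Proof** We first allow real data. For each equation $E$, create a block of examples consisting of:

- a copy of $S$ on the coordinates of each $j\in E$;
- the two inputs $\pm a_E$ with labels $\pm(|E|-1)+g(\eta|E|)$, where $a_E$ is the indicator vector of the second coordinates of the variables in $E$.

There are between $N/3$ and $3N$ equations, so $2N/3\le n\le3N(3|S|+2)$. Given a solution $z$, set $\theta_j^*=\theta^{z_j}$ with zero covariance between variables. This fits every example exactly.

Now suppose $E$ has no heavy variable and all absolute residuals in its block are at most $\delta$. By Lemma 3, each $\kappa(\theta_j)$ with $j\in E$ lies in $(-0.1,0.1)\cup(0.9,\infty)$. Since $h_\theta(a_E)-h_\theta(-a_E)=2a_E^\top m$, we also have

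$$\Big|\sum_{j\in E}\kappa(\theta_j)-1\Big|\le\delta\le0.1.$$

If no variable of $E$ rounded to $1$, the sum would be below $0.3$. If at least two did, it would exceed $1.7$. Hence the rounding satisfies $E$.

In the situation of (b), heavy variables touch at most $6\nu N$ equations. So at least $6\nu N$ blocks without heavy variables contain an absolute residual exceeding $\delta$.

It remains to make the data rational. In a block without heavy variables, $|a^\top m|$ and $\sqrt{a^\top Va}$ are at most $\|a\|_1\sqrt H$, which is bounded by a constant. By uniform continuity there is a constant $\tau>0$ with the following property:

> (∗) In such a block, changing each of $y$, $c$, $a^\top m$ and $\sqrt{a^\top Va}$ by at most $\tau$ changes the residual by at most $\min(\epsilon,\delta/2)$.

The nonzero input entries and the labels, with $b(\sigma^2)$ added back, come from a finite set that does not depend on the instance. Replace them by fixed rationals so that these changes are at most $\tau/2$. The rationals are built into the reduction, which never evaluates $\rho$ or $b$.

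Since $|\theta_j^*|=1+2\eta\le H$, part (a) follows from (∗). Part (b) follows with

$$\epsilon_0=\frac{2\nu\min\{\rho(\delta/2),\rho(-\delta/2)\}}{3|S|+2}.\qquad\blacksquare$$

### C.1. Applications

Write $\bar\rho(\epsilon)=\max\{\rho(\epsilon),\rho(-\epsilon)\}$, which tends to $0$ with $\epsilon$. Throughout, $\eta\le1/2$.

**Norm ball.** Take $R=2N$ and fix $\eta$ so that $H\ge2/\nu$. Then $\theta^*\in\Theta_R$, and every $\theta\in\Theta_R$ has at most $\nu N$ heavy variables. Lemma 4 gives the gap of Theorem 1(b) for the linear kernel.

For the learning claim, take $\bar\rho(\epsilon)<\epsilon_0/2$ and run the learner on the uniform distribution over the sample. Accept if the rounding of its output violates fewer than $12\nu N$ equations. No instances are never accepted. By Lemma 4(b), yes instances are accepted with probability at least $1/2$.

**KL constraint and regularizer.** The prior is $\mathcal N(0,I)$, so

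$$d_{\rm KL}(\theta)=\tfrac12\big(|\theta|-2N-\log\det V\big).$$

Thus $d_{\rm KL}(\theta^*)\le A\triangleq N\lceil\log(1/\eta)\rceil$. Also, $\log\det V\le\frac12\operatorname{tr}V$ gives $|\theta|\le4d_{\rm KL}(\theta)+4N$.

Fix a factor $\Gamma\ge1$. If $d_{\rm KL}(\theta)\le2\Gamma A$, the number of heavy variables is at most

$$12\Gamma A/H=12\Gamma N\lceil\log(1/\eta)\rceil\,\eta^{1/J}.$$

Fix $\eta$ so small that this is at most $\nu N$. The minimum in Theorem 2(ii) is then at most $n\bar\rho(\epsilon)$ for yes instances and at least $n\epsilon_0$ for no instances. Since $\epsilon$ is arbitrary, (ii) follows.

For (i), note that $n/A$ is bounded above and below by positive constants. Repeat the sample a constant number $Q$ of times, with $Qn\epsilon_0\ge2\Gamma\beta A$. Then choose $\epsilon$ with $Qn\bar\rho(\epsilon)\le\beta A$. For a yes instance, the objective at $\theta^*$ is at most $2\beta A$. For a no instance, every $\theta$ has either $d_{\rm KL}>2\Gamma A$ or loss at least $Qn\epsilon_0$, so the objective is at least $2\Gamma\beta A$. Since $\Gamma$ is arbitrary, (i) follows.

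**No constraint, or a box.** Add the inputs $\pm e_i$, $i\le2N$, with unshifted label $0$, and let $\Omega(\theta)$ be their total loss. Then $\Omega(\theta^*)\le C_2N$, with $C_2$ independent of $\eta$.

The larger absolute residual in the $i$-th pair is $|m_i|+|b(\sigma^2+V_{ii})|$. By assumption it tends to infinity with $m_i^2+V_{ii}$. Hence, for large enough $H$, the bound $\Omega(\theta)\le2\Gamma C_2N$ implies that at most $\nu N$ variables are heavy. The argument for (i) now applies, with $\Omega$ in place of $\beta d_{\rm KL}$ and $C_2N$ in place of $\beta A$. Finally, $\theta^*$ lies in every box with $B\ge2$. This proves (iii).

## Appendix D. Radial kernels

We embed the norm-ball instances in a smooth radial kernel, keeping $R=2N$ and the labels. Let $M=2N+N^2$ and $\lambda=N^{-2}$, and take the inducing inputs $u_j=\lambda e_j\in\mathbb R^M$. Replace each input $a\in\mathbb Q^{2N}$ by

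$$x=\lambda\bar a,\qquad\bar a=\Big(a,\ \frac{1-\sum_ja_j}{N^2}\,\mathbf 1\Big).$$

Then $\sum_j\bar a_j=1$, $x=\sum_j\bar a_ju_j$ and $\|\bar a\|_1=O(1)$.

For $f$ drawn from the GP prior, write

$$\Delta=f(x)-\sum_j\bar a_jf(u_j)=\sum_iw_if(p_i),$$

where the $p_i$ are the point $x$ and the inducing inputs. Since $\sum_iw_i=0$ and $\sum_iw_ip_i=0$, both $\sum_{i,j}w_iw_j$ and $\sum_{i,j}w_iw_j\|p_i-p_j\|_2^2$ vanish. All distances are $O(\lambda)$ and $\|w\|_1=O(1)$, so the expansion of $k$ gives $\operatorname{Var}\Delta=O(\lambda^3)$.

On the other hand, conditioning on the inducing values gives

$$\operatorname{Var}\Delta=c(x)+(a(x)-\bar a)^\top K_{UU}(a(x)-\bar a).$$

For small $\lambda$,

$$K_{UU}=\big(k_0-k(2\lambda^2)\big)I+k(2\lambda^2)\mathbf 1\mathbf 1^\top\succeq k_1\lambda^2I.$$

Therefore $c(x)=O(\lambda^3)$ and $\|a(x)-\bar a\|_2=O(\sqrt\lambda)=O(1/N)$. Also $\|\bar a-(a,0)\|_2=O(1/N)$.

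For every $\theta\in\Theta_R$, replacing $(a,0)$ by $a(x)$ thus changes $a^\top m$ and $\sqrt{a^\top Va}$ by $O(\sqrt R/N)=O(N^{-1/2})$. For large $N$, these changes and $c(x)$ are below the unused margin $\tau/2$ in (∗). Smaller instances can be solved directly.

Lemma 4 therefore still holds, with $\theta^*$ padded by zeros and with heaviness and rounding defined on the first $2N$ coordinates. The norm-ball argument completes the proof of Theorem 1(b).

## Appendix E. Improper learning

An asymmetric loss of subexponential growth is unbalanced, so (4) holds. In particular, $g$ is not a polynomial. We again measure labels and predictions relative to $b(\sigma^2)$. Fix $k$; constants below may depend on $k$ but not on $N$.

**A correlated pseudo-posterior.** By analyticity, $g^{(k)}(t_0)\ne0$ for some $t_0\in(0,1/2)$. Hence, for some $\lambda\in(0,1/(2k))$, the scaled finite difference

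$$\mu\triangleq2^{-k-1}\sum_{j=0}^k\binom kj(-1)^jg(t_0+j\lambda)$$

is nonzero. Use the inputs $(1,x)\in\mathbb R^{N+1}$. The parameters $m=0$, $V=\operatorname{diag}(t_0,\lambda\mathbf 1_I)$ lie in $\Theta_1$ and predict

$$h(x)=g\Big(t_0+\lambda\sum_{j\in I}x_j\Big).$$

In the parity case, $\mathrm E[h(x)z]=\mu$. Negating $z$ if necessary, we assume $\mu>0$. Let $\Lambda\ge1$ be an integer bound on $|g|$ over $[0,1]$, and put $\delta=\mu/(4\Lambda)$.

**Labels.** Consider an increasing arithmetic progression with step $2\Lambda$ that starts above $\Lambda$. Some term $y_+$ satisfies

$$\psi(y_++\Lambda)\le(1+\delta)\,\psi(y_+-\Lambda),$$

since otherwise $\psi$ would grow exponentially. The same argument on the negative half-line gives a point $y_-<-\Lambda$. We choose the progressions so that the unshifted labels are integers. By monotonicity of $\psi$, for $y\in\{y_-,y_+\}$ and $|u|\le\Lambda$,

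$$\rho(y-u)\le\rho(y)-u\,\psi(y)+\delta\Lambda|\psi(y)|.\tag{7}$$

Define $p\in(0,1)$ and $W>0$ by $p\,\psi(y_+)=(1-p)|\psi(y_-)|=W$. Given $(x,z)$, output the label $y_+$ with probability $p+p(1-p)z$, and $y_-$ otherwise. Then $\mathrm E[\psi(y)\mid x,z]=Wz$. In both cases of the problem $\mathrm Ez=0$. So $\mathrm E|\psi(y)|=2W$, and $\ell_0\triangleq\mathrm E\rho(y)$ is the same in both cases.

**The test.** If $z$ is independent of $x$, then $\mathrm E[\psi(y)\mid x]=0$. By convexity, every predictor then has risk at least $\ell_0$. In the parity case, (7) shows that $h$ has risk at most

$$\ell_0-W\mu+2\delta\Lambda W=\ell_0-W\mu/2.$$

Run the supposed learner with a rational $\epsilon\le W\mu/4$. Clip its predictions to $[y_-,y_+]$, which cannot increase the loss. The loss is now bounded by a constant. A constant number of fresh examples, and a fixed table approximating $\rho$, therefore estimate the risk to within $W\mu/16$ with probability $0.95$. Comparing the estimate with $\ell_0-W\mu/8$ decides the problem with probability greater than $2/3$.

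The threshold and the label probabilities can be replaced by fixed dyadic approximations. This changes the risk of every predictor with values in $[y_-,y_+]$, including $h$, by an arbitrarily small amount.

Here $M=N+1$, $D=O(\sqrt N)$, and $\epsilon$ is constant. The test thus runs in time $O(N^d)$ with $d$ independent of $k$. This contradicts the assumption and proves Theorem 5. ■
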